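# Conservation Is Enough: Learning Arbitrary Networks from Logarithmically Many Stationary Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network obeying a linear conservation law, latent injections $X_t\in\mathbb R^p$ and observed potentials $Y_t\in\mathbb R^p$ satisfy $X_t=L^*Y_t$, where $L^*$ is the Laplacian. Known high-dimensional guarantees for learning $L^*$ by convex programming need a sparse, incoherent and well-conditioned network. We show that consistent learning needs none of these properties. For stationary injections with a known, well-conditioned covariance, the unpenalized likelihood estimator over diagonally dominant matrices has symmetrized Stein loss $O(\sqrt{\log p/n})$ from $n$ samples, uniformly over all networks and all edge weights. It also reconstructs the latent injections and almost all strong edges. The rate is minimax optimal. On sparse networks with few grounded nodes, the same estimator attains a nearly parametric rate. Conservation is essential: under Laplacian sign constraints alone, $p/2$ samples do not suffice. The proofs rest on a geometric inequality that holds for all Laplacians simultaneously.

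## 1 Introduction

Power grids, pipelines and other flow networks balance what is injected at each node against the flows on its edges. When flows are proportional to potential differences, this balance reads $X_t=L^*Y_t$. Often the potentials can be measured, the injections are known only statistically, and the network is unknown.

**Structure learning problem:** *Given $Y_1,\dots,Y_n$ and the covariance of the wide-sense stationary (WSS) process $X_t$, estimate $L^*$ and its edge set when $n\ll p$.*

Rayas, Cheng, Anguluri, Deka and Dasarathy [1], building on [2], study an $\ell_1$-regularized Whittle estimator for this problem. They recover the support from order $d^3\log p$ samples, where $d$ is the maximum degree, under an incoherence condition and a condition number bound. The factors hidden in this rate are polynomial in the maximum absolute row sum of $(L^*)^{-1}$. That quantity is of order $p^2$ even for a path grounded at one end. They propose two questions for future work: what are the minimax limits, and what can be gained from Laplacian constraints?

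We answer both for losses averaged over the nodes. There are three obstacles.

1. A general network has order $p^2$ free parameters.
2. Edge flows can far exceed the injections. Each row of $L^*Y_t$ then involves large cancellations, which entrywise bounds on the sample covariance miss.
3. The precision matrix of $Y_t$ is quadratic in $L^*$ and inherits neither its signs nor its diagonal dominance.

### 1.1 Main contributions

*1) Every network is learnable.* One convex program, with no tuning parameter, is consistent over all networks once $n/\log p\to\infty$ (Theorem 1). It uses the covariance of the injections and does not need their spectral density.

*2) Optimality.* Its rate is minimax optimal. So is the resulting sample size $d^2\log p$ for approximate recovery of degree-$d$ graphs with edge strengths of order $1/d$ (Theorem 2).

*3) Adaptation.* On bounded-degree networks with edge strengths bounded below and few grounded nodes, the rate improves to $\log^2p/n$, whatever the conditioning (Theorem 3).

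*4) Necessity of conservation.* If only the signs of $L^*$ are constrained, a linear number of samples is necessary (Theorem 4).

Our guarantees allow a small fraction of wrong edges. We do not prove exact support recovery, which [1, 2] obtain under their additional assumptions.

### 1.2 Related work

**1.2.1 Networks obeying conservation laws.** The closest papers are [1, 2]. Our objective is that of [2], with the penalty replaced by a cone constraint. For power grids, [3] recovers the topology from the inverse covariance of the voltages, and [4] develops constrained likelihood algorithms. To our knowledge, no earlier result gives consistency over all networks when $n\ll p$.

**1.2.2 Sign-constrained precision matrices.** Consider the different model in which $L^*$ itself is the precision matrix. Slawski and Hein [5] showed that sign constraints ensure existence of the likelihood estimator. Soloff, Guntuboyina and Jordan [6] proved the rate $\sqrt{\log p/n}$ for M-matrices with correlations bounded away from one, and Pavez [7] proved it for all Laplacians. We take from [6, 7] the symmetrized Stein loss and the idea that a cone constraint can replace a penalty. Their data term is linear in the unknown matrix, so it suffices to control $O(p^2)$ sample variances. Ours is quadratic, and Theorem 4 shows that the two models behave differently.

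**1.2.3 Graphical models without condition number bounds.** The method of [8] needs bounded degree and runs in time exponential in the degree. The efficient methods of [9] need an attractive or walk-summable precision matrix. The square of a long path's Laplacian is neither.

*Notation:* $[p]=\{1,\dots,p\}$ with $p\ge2$. We write $|u|$ for the Euclidean norm and $M_i$ for the $i$th row of a matrix $M$, viewed as a vector. The vector $g$ is standard Gaussian with law $\gamma$, and $\operatorname{gw}(B)=\mathbb E\sup_{u\in B}\langle g,u\rangle$ is the Gaussian width. The letters $c,C$ denote positive universal constants that may change between uses.

**Organization of the paper:** Section 2 defines the model and the estimator. Section 3 states the guarantees and the supporting lemmata. Section 4 treats sign constraints, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

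### 2.1 Structure learning problem

Let
$$\mathcal D=\Big\{K=K^{\mathsf T}\in\mathbb R^{p\times p}:\ K_{ii}\ge\sum_{j\ne i}|K_{ij}|\ \text{ for all } i\Big\}.$$
Node $i$ is *grounded* if its inequality is strict. For $K\succ0$ put $\kappa_{ij}(K)=K_{ij}/\sqrt{K_{ii}K_{jj}}$. The edges of the network are the pairs $\{i,j\}$, $i\ne j$, with $L^*_{ij}\ne0$. The *strength* of an edge is $|\kappa_{ij}(L^*)|$.

**[A1] Conservation:** $X_t=L^*Y_t$, where $L^*\in\mathcal D$ and $L^*\succ0$.

This covers the Laplacian of every connected graph with positive weights, after deleting a reference node or adding shunts. Signed Laplacians are also allowed.

**[A2] Injections:** $X_t=\sum_{l\in\mathbb Z}F_l\,\xi_{t-l}$ with $\sum_l\|F_l\|_F^2<\infty$. The coordinates $\xi_{tk}$ are all independent, with mean zero, variance one and $\mathbb E\exp(\xi_{tk}^2/\sigma^2)\le2$. The covariance $\Sigma=\mathbb EX_tX_t^{\mathsf T}\succ0$ is known. The spectral density, normalized so that $\int_{-\pi}^{\pi}f_X=\Sigma$, satisfies $2\pi f_X(\omega)\preceq\tau\Sigma$ almost everywhere.

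Every centered Gaussian WSS process with $\Sigma\succ0$ and a bounded spectral density has such a representation. The estimator does not use $F_l$, $\sigma$ or $\tau$. Define
$$N=\frac{n}{\sigma^4\tau},\qquad \chi=\sqrt{\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}}.$$
Neither depends on the network. We rescale $X_t$ and $Y_t$ by a common factor so that $\lambda_{\max}(\Sigma)=1$.

We measure the error of an estimate $K\succ0$ in three ways:
$$\ell_S(K)=\frac1p\operatorname{Tr}\big(K(L^*)^{-1}+K^{-1}L^*\big)-2,$$
$$\ell_{\rm in}(K)=\frac1{np}\sum_{t=1}^n\big|\Sigma^{-1/2}(KY_t-X_t)\big|^2,\qquad
\ell_{\rm out}(K)=\frac1p\sum_{i=1}^p\sqrt{\mathbb E'\,(KY'-X')_i^2}.$$
Here $\mathbb E'$ averages over an independent copy $(X',Y')$ of $(X_1,Y_1)$.

The first is the symmetrized Stein loss. It is the average of $(\lambda-1)^2/\lambda$ over the eigenvalues of $K(L^*)^{-1}$, so it measures relative error at every scale. The other two measure how well $K$ recovers the latent injections, in and out of sample.

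### 2.2 The constrained likelihood

Let $\mathcal C\subseteq\mathcal D$ be any closed convex cone containing $L^*$. One may always take $\mathcal C=\mathcal D$, or also impose known signs and zeros. With $S=\frac1n\sum_tY_tY_t^{\mathsf T}$, define
$$\widehat L=\operatorname*{arg\,min}_{K\in\mathcal C,\ K\succ0}\ Q(K)-2\log\det K,\qquad Q(K)=\operatorname{Tr}(\Sigma^{-1}KSK).\tag{1}$$
This is the maximum likelihood estimator for i.i.d. Gaussian injections. By Parseval's identity, it is also the Whittle estimator that uses all frequencies and a flat working spectrum.

## 3 Convexity and Statistical Guarantees

Since $Q(K)=\|\Sigma^{-1/2}KS^{1/2}\|_F^2$, the objective in (1) is strictly convex. For $\mathcal C=\mathcal D$, the cone can be described with $O(p^2)$ variables and linear inequalities.

### 3.1 Statement of main results

#### 3.1.1 Arbitrary networks

**Theorem 1.** *Assume [A1], [A2] and $N\ge C\log p$. With probability at least $1-p^{-2}$, program (1) has a unique solution, and:*

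*(a)* $\ \ell_S(\widehat L)+\ell_{\rm in}(\widehat L)\le C\chi\sqrt{\log p/N}$.

*(b)* $\ \ell_{\rm out}(\widehat L)^2\le C\chi\sqrt{\log p/N}$.

*(c) For every $\kappa>0$, the graph $\widehat E=\{\{i,j\}:i\ne j,\ |\kappa_{ij}(\widehat L)|>\kappa/2\}$ satisfies*
$$\#\{\text{false edges}\}+\#\{\text{missed edges of strength}\ge\kappa\}\le \frac{C\chi\,p}{\kappa^2}\sqrt{\frac{\log p}{N}}.$$

No constant depends on the degrees, weights or spectrum of $L^*$. For example, take $\chi,\sigma,\tau=O(1)$ and suppose all strengths are at least $1/(2d)$. This holds for the reduced Laplacian of any unweighted graph of maximum degree $d$. Then $C\delta^{-2}d^2\log p$ samples leave at most $\delta pd$ wrong edges.

**Theorem 2.** *Let the $X_t$ be i.i.d. $\mathcal N(0,I)$ and let $p$ exceed a universal constant.*

*(a) If $\log p\le n\le p$, then for every estimator there is an $L^*$ satisfying [A1] for which $\ell_S\ge c\sqrt{\log p/n}$ with probability at least $1/2$. The same holds for $\ell_{\rm out}^2$.*

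*(b) Let $1\le d\le\sqrt p$ be an integer and let $n\le cd^2\log p$. For every graph estimator there is an $L^*$ satisfying [A1], with maximum degree $d$ and all strengths $1/(2d)$, on which it misclassifies at least $pd/8$ pairs with probability at least $1/2$.*

#### 3.1.2 Sparse networks

**Theorem 3.** *Assume [A1], [A2] and $N\ge C\log^2p$. Suppose $L^*$ has maximum degree at most $d$, with $d\ge1$, all strengths at least $\kappa\in(0,1]$, and at most $b$ grounded nodes. With probability at least $1-p^{-2}$,*
$$\ell_S(\widehat L)+\ell_{\rm in}(\widehat L)\le C\left(\frac{\chi^2d\log^2p}{\kappa^2N}+\frac{\kappa^2b}{p}\right).$$

The estimator is given none of $d,\kappa,b$. If $L^*$ is obtained by deleting one reference node from a graph of maximum degree $d$, then $b\le d$. The first term then dominates whenever $n\le p$.

### 3.2 Outline of technical analysis for main results

Put
$$V=(L^*)^{-1}\Sigma^{1/2},\qquad Z_t=\Sigma^{-1/2}X_t,\qquad W=\frac1n\sum_tZ_tZ_t^{\mathsf T}-I.$$
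A candidate $K$ assigns the injection $\langle(KV)_i,Z_t\rangle$ to node $i$. We must control these linear forms for all $K$ at once. This cannot be done one node at a time, because a single row $(KV)_i$ can range over a very wide cone.

We show that the rows cannot all be complex together. For every $V$ there is a norm $\|\cdot\|_B$, whose unit ball has Gaussian width $O(\sqrt{\log p})$, such that
$$\sum_i|(KV)_i|\ \le\ \sum_i\|(KV)_i\|_B\ \le\ 2\sum_i|(KV)_i|\qquad\text{for all }K\in\mathcal D.\tag{2}$$
To build it, we give each node a height. The excess complexity of row $i$ is bounded by the net flow that these heights would drive into node $i$ in the network $K$. By conservation, those net flows sum to at most zero.

### 3.3 The geometric construction and supporting lemmata

In Lemmas 1 and 2, $V$ may be any $p\times p$ matrix. Let $\mathcal I=\{-p,\dots,p\}$, and set $v_0=0$ and $v_{\pm i}=\pm V_i$. A *height vector* is a $\psi\in\mathbb R^{\mathcal I}$ with $\psi_0=0$ and $\psi_{-i}=\psi_i$. Its cells are the polyhedra
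$$A_i=\{z\in\mathbb R^p:\ \langle z,v_j-v_i\rangle\le\psi_j-\psi_i\ \text{ for all }j\in\mathcal I\},\qquad i\in\mathcal I.$$
Call $\psi$ *$\rho$-balanced* if $\gamma(A_i)\ge e^{-\rho^2/2}$ for all $i\in\mathcal I$. Put $\rho_0=\sqrt{2\log(2p+1)}$.

For $K\in\mathcal D$ and distinct $i,j\in[p]$, define nonnegative weights
$$w_{ij}(K)=(K_{ij})_-,\quad w_{i,-j}(K)=(K_{ij})_+,\quad w_{i0}(K)=K_{ii}-\sum_{k\ne i}|K_{ik}|,\quad w_{i,\pm i}(K)=0.$$
Then $(KV)_i=\sum_{j\in\mathcal I}w_{ij}(K)(v_i-v_j)$. Define the net flow $c_i(K)=\sum_{j\in\mathcal I}w_{ij}(K)(\psi_j-\psi_i)$. Since $K$ is symmetric, the edge terms cancel in pairs, and
$$\sum_{i=1}^pc_i(K)=-\sum_{i=1}^pw_{i0}(K)\,\psi_i.\tag{3}$$

**Lemma 1 (Balanced heights).** *(a) A $\rho_0$-balanced height vector exists. For each $\rho$, the $\rho$-balanced height vectors form a convex set.*

*(b) If $\psi$ is $\rho$-balanced, then $\operatorname{dist}(0,A_i)\le\mathbb E\operatorname{dist}(g,A_i)\le\rho$. For all $i\in\mathcal I$ and all $a_j\ge0$,*
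$$\sum_ja_j(\psi_j-\psi_i)\ge-\rho\,\Big|\sum_ja_j(v_i-v_j)\Big|.\tag{4}$$
*In particular, $\psi_j\ge0$ and $|\psi_i-\psi_j|\le\rho|v_i-v_j|$.*

The existence statement is a version of the classical theorem on power diagrams with prescribed cell masses [10].

**Lemma 2 (One norm for all Laplacians).** *Let $\psi$ be $\rho$-balanced with $\rho\ge\rho_0$, and let $q_1,\dots,q_p$ be a basis of unit vectors. There is a norm $\|\cdot\|_B\ge|\cdot|$ whose unit ball $B$ contains every $q_i$, satisfies $\operatorname{gw}(B)\le4\rho$, and has the following property. If $i\in[p]$ and $u=\sum_ja_j(v_i-v_j)$ with all $a_j\ge0$, then*
$$\|u\|_B\le2|u|+\frac1\rho\sum_ja_j(\psi_j-\psi_i).\tag{5}$$
*Consequently (2) holds.*

**Lemma 3 (Concentration).** *Assume [A2]. Let $\|\cdot\|_B\ge|\cdot|$ be a deterministic norm with $\operatorname{gw}(B)\le4\rho$, where $\rho_0\le\rho\le\sqrt N$. With probability at least $1-p^{-2}$,*
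$$|u^{\mathsf T}Wu'|\le\epsilon\|u\|_B\|u'\|_B\quad\text{for all }u,u',\qquad \epsilon=C\rho/\sqrt N.\tag{6}$$

**Lemma 4 (From Stein loss to edges).** *Let $K\in\mathcal D$ with $K\succ0$, and put $T_{ij}=(K_{ij}-L^*_{ij})/\sqrt{L^*_{ii}K_{jj}}$. Then*
$$\|T\|_F^2\le4p\,\ell_S(K),\qquad \sum_{i\ne j}\big(\kappa_{ij}(K)-\kappa_{ij}(L^*)\big)^2\le20p\,\ell_S(K).$$

The last lemma says that, in a sparse network, the heights can be chosen so that the positive net flow is spread over the nodes.

**Lemma 5 (Spreading the net flow).** *Let $V=(L^*)^{-1}\Sigma^{1/2}$, $J=\lceil\log_2p\rceil+1$ and $\rho=\rho_0\sqrt J$. If $L^*$ has maximum degree at most $d$ and at most $b$ grounded nodes, there is a $\rho$-balanced $\psi$ with*
$$\Big(\sum_ic_i(L^*)_+^2\Big)^{1/2}\le2\rho\sqrt{(d+1)p},\qquad-\sum_ic_i(L^*)\le\rho\sqrt{bp}.$$

## 4 Parallels with other structure learning problems

When $L^*$ is a precision matrix, nonpositive off-diagonal entries already regularize the problem [6]. One might expect the signs to explain Theorem 1 as well. They do not.

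Let $\mathcal M_p$ be the set of $p\times p$ positive definite matrices with nonpositive off-diagonal entries. Let $\mathcal H_r$ consist of those $H\in\mathcal M_r$ with $H_{ii}\ge2\sum_{j\ne i}|H_{ij}|$ for all $i$. Every graph on $r$ nodes is the graph of some member of $\mathcal H_r$.

**Theorem 4.** *Let $p=2r$ and $n\le r$, and let $X_t=L^*Y_t$ be i.i.d. $\mathcal N(0,I)$. For any $H,H'\in\mathcal H_r$ and $\delta>0$, there are two priors on $\mathcal M_p$ such that:*

- *the leading $r\times r$ block of $L^*$ is $H$ under the first and $H'$ under the second;*
- *the two laws of $(Y_1,\dots,Y_n)$ are within $\delta$ in total variation.*

*Moreover, for every estimator and every $R<\infty$, some $L^*\in\mathcal M_p$ has $\mathbb P(\ell_S>R)\ge1/3$.*

So without diagonal dominance, $p/2$ samples can reveal arbitrarily little about half of the network. The proof also shows that Theorem 1 must depend on $\chi$ in some way.

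## 5 Conclusion and Future Work

The conservation law by itself makes every network learnable from logarithmically many potentials, at the optimal rate and by a convex program without tuning.

Three questions remain. The first is whether a polynomial-time method can remove the remaining wrong edges on every network with strong edges, using polylogarithmically many samples. The second is the sharp dependence on $\chi$ in Theorem 1, and on $d$, $\kappa$ and $\log p$ in Theorem 3. The third is the extension to the heavier-tailed injections considered in [1].

## Appendix A: Proofs of all technical results

Write $L=L^*$. We use Gaussian concentration [11]: if $f$ is 1-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2/2}$ for all real $s$. Hence each tail of $f(g)-\mathbb Ef(g)$ at distance $t$ has probability at most $e^{-t^2/2}$. Also, the maximum of $m$ such centered variables has mean at most $\sqrt{2\log m}$.

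### A.1 Proof of Lemma 1

(a) On all of $\mathbb R^{\mathcal I}$ consider the convex function
$$\Phi(\psi)=\mathbb E\max_{j\in\mathcal I}\big(\langle g,v_j\rangle-\psi_j\big)+\frac1{2p+1}\sum_j\psi_j.$$
It is unchanged by adding a constant to $\psi$. On the hyperplane $\sum_j\psi_j=0$ it is at least $-\min_j\psi_j$, so it attains its minimum.

It is also unchanged by replacing $(\psi_j)$ with $(\psi_{-j})$. Averaging a minimizer with its reflection and subtracting $\psi_0$ therefore gives a minimizer that is a height vector.

By dominated convergence, the right derivative of $t\mapsto\Phi(\psi-te_i)$ at zero is $\gamma(A_i)-1/(2p+1)$. This holds even when some $v_j$ coincide. At a minimizer the derivative is nonnegative, so $\psi$ is $\rho_0$-balanced.

For convexity, note that $A_i(t\psi+(1-t)\psi')\supseteq tA_i(\psi)+(1-t)A_i(\psi')$ and that $\gamma$ is log-concave.

(b) Let $\mu=\mathbb E\operatorname{dist}(g,A_i)$. The lower tail bound gives $e^{-\rho^2/2}\le\gamma(A_i)\le e^{-\mu^2/2}$, so $\mu\le\rho$. Distance to a convex set is convex, so Jensen's inequality gives $\operatorname{dist}(0,A_i)\le\mu$.

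Choose $z\in A_i$ with $|z|\le\rho$. Summing the inequalities that define $A_i$ with weights $a_j$ proves (4). Taking $a=e_j$, and then exchanging $i$ and $j$, gives the Lipschitz bound. Taking $i=0$ and $a=e_j+e_{-j}$ gives $\psi_j\ge0$. ∎

### A.2 Proof of Lemma 2

For $i\in[p]$ put
$$h_i(u)=\sup_{z\in A_i}\langle z,-u\rangle,\qquad \phi_i(u)=2|u|+h_i(u)/\rho.$$
These functions may take the value $+\infty$. They are positively homogeneous and lower semicontinuous. Since $\operatorname{dist}(0,A_i)\le\rho$, we have $h_i(u)\ge-\rho|u|$, so $\phi_i(u)\ge|u|$. Thus $B_i=\{\phi_i\le1\}$ is a compact subset of the Euclidean unit ball.

Let $B$ be the convex hull of all the sets $\pm B_i$ and points $\pm q_i$. It is the unit ball of a norm, and $|u|\le\|u\|_B\le\phi_i(u)$ for each $i$. For $u$ as in the statement, the definition of $A_i$ gives $h_i(u)\le\sum_ja_j(\psi_j-\psi_i)$. This proves (5). Applying (5) to each row of $KV$ and summing gives (2), because the right side of (3) is nonpositive.

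It remains to bound the width. If $u\in B_i$, then $h_i(u)\le\rho$ and $|u|\le1$. Comparing any $x$ with its nearest point in $A_i$ gives
$$\langle x,-u\rangle\le\rho+\operatorname{dist}(x,A_i).$$
Therefore
$$\operatorname{gw}(B)\le\rho+\mathbb E\max_{i,\pm}\operatorname{dist}(\pm g,A_i)+\mathbb E\max_i|\langle g,q_i\rangle|\le2\rho+2\sqrt{2\log(2p)}\le4\rho.\qquad∎$$

### A.3 Proof of Lemma 4

Every $K\in\mathcal D$ satisfies $0\preceq K\preceq2\operatorname{diag}(K)$, since both $K$ and $2\operatorname{diag}(K)-K$ are diagonally dominant. With $\Delta=K-L$,
$$p\,\ell_S(K)=\operatorname{Tr}(L^{-1}\Delta K^{-1}\Delta)\ge\tfrac14\operatorname{Tr}\big(\operatorname{diag}(L)^{-1}\Delta\operatorname{diag}(K)^{-1}\Delta\big)=\tfrac14\|T\|_F^2.$$
Let $a_i=\sqrt{K_{ii}/L_{ii}}$. Then $T_{ii}=a_i-a_i^{-1}$, so $|1-a_i|$ and $|1-a_i^{-1}|$ are both at most $|T_{ii}|$. Also
$$\kappa_{ij}(K)-\kappa_{ij}(L)=T_{ij}+(1-a_i)\kappa_{ij}(K)+(a_j^{-1}-1)\kappa_{ij}(L).$$
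The matrices $(\kappa_{ij}(K))-I$ and $(\kappa_{ij}(L))-I$ have spectrum in $[-1,1]$. Their rows and columns therefore have norm at most one. Hence the left side has Frobenius norm at most
$$\Big(\sum_{i\ne j}T_{ij}^2\Big)^{1/2}+2\Big(\sum_iT_{ii}^2\Big)^{1/2}\le\sqrt5\,\|T\|_F.\qquad∎$$

### A.4 Proof of Theorem 1

Take a $\rho$-balanced $\psi$ for $V=L^{-1}\Sigma^{1/2}$, with $\rho=\rho_0$. Apply Lemma 2 with $q_i$ proportional to $\Sigma^{-1/2}e_i$, so that $\|\Sigma^{-1/2}e_i\|_B\le\chi$. This norm is deterministic. We work on the event (6), where $\epsilon\le1/16$ by the assumption on $N$.

**Step 1: existence.** Define the seminorm $|u|_n=(u^{\mathsf T}(I+W)u)^{1/2}$. By (6), $|u|\le|u|_n+\sqrt\epsilon\,\|u\|_B$. Since $S=V(I+W)V^{\mathsf T}$ and $\Sigma^{-1}\succeq I$, every symmetric $K$ satisfies
$$\sum_i|(KV)_i|_n^2=\operatorname{Tr}(KSK)\le Q(K).$$
By Cauchy–Schwarz,
$$\sum_i|(KV)_i|\le\sqrt{p\,Q(K)}+\sqrt\epsilon\sum_i\|(KV)_i\|_B.\tag{7}$$
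Combining (7) with (2) gives
$$\sum_i\|(KV)_i\|_B\le4\sqrt{p\,Q(K)}\qquad\text{for all }K\in\mathcal D.\tag{8}$$
As $V$ is invertible, $Q(K)$ is at least a positive multiple of $\|K\|_F^2$ on $\mathcal D$. So the objective in (1) tends to infinity as $K$ becomes large or approaches a singular matrix. A minimizer exists, and strict convexity makes it unique.

Differentiating along the ray $t\widehat L$ at $t=1$ gives $Q(\widehat L)=p$.

**Step 2: the basic inequality.** Put
$$\Delta=\widehat L-L,\qquad u_i=(\Delta V)_i,\qquad M=\sum_i\|u_i\|_B.$$
Optimality in the direction $L-\widehat L$ gives $\operatorname{Tr}(\Sigma^{-1}\Delta S\widehat L)\le\operatorname{Tr}(\widehat L^{-1}\Delta)$. Equivalently,
$$Q(\Delta)+\operatorname{Tr}\big((L^{-1}-\widehat L^{-1})\Delta\big)\le\operatorname{Tr}(L^{-1}\Delta)-\operatorname{Tr}(\Sigma^{-1}\Delta SL).$$
The two terms on the left are $p\,\ell_{\rm in}(\widehat L)$ and $p\,\ell_S(\widehat L)$. Since $SL=V(I+W)\Sigma^{1/2}$, the right side equals
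$$-\operatorname{Tr}(\Delta VW\Sigma^{-1/2})=-\sum_iu_i^{\mathsf T}W\Sigma^{-1/2}e_i.$$
By (6),
$$\ell_S(\widehat L)+\ell_{\rm in}(\widehat L)\le\chi\epsilon M/p.\tag{9}$$

**Step 3: conclusion.** The rows of $LV=\Sigma^{1/2}$ have norm at most one, so (2) gives $\sum_i\|(LV)_i\|_B\le2p$. By (8), $\sum_i\|(\widehat LV)_i\|_B\le4p$. Thus $M\le6p$, and (9) proves (a).

Next, $\ell_{\rm out}(\widehat L)=\frac1p\sum_i|u_i|$. Applying (7) to $\Delta$ bounds this by $\sqrt{\ell_{\rm in}(\widehat L)}+6\sqrt\epsilon$, which proves (b).

Each pair counted in (c) contributes at least $\kappa^2/2$ to the sum in Lemma 4. So there are at most $40p\,\ell_S(\widehat L)/\kappa^2$ such pairs. ∎

### A.5 Proof of Theorem 2

Fix an integer $1\le d\le\sqrt p$. Put $q=\lfloor p/(2d)\rfloor\ge\sqrt p/4$ and $m=d^2q\ge pd/4$.

Take $d$ left blocks and $d$ right blocks, each with $q$ nodes. Join every left block to every right block by a perfect matching. This defines a family of $(q!)^{d^2}\ge(q/e)^m$ graphs, each with $m$ edges and maximum degree $d$. For a member $E$ with adjacency matrix $\mathsf A_E$, let
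$$L_E=I-\mathsf A_E/(2d).$$
It lies in $\mathcal D$ and has spectrum in $[1/2,3/2]$.

At most $2^mq^{m/2}$ members share at least $m/2$ edges with a given member. To see this, choose the shared edges, and then choose a new right endpoint for each of the others. For large $p$ this is a fraction $\beta\le(2e/\sqrt q)^m\le p^{-m/8}$ of the family.

Summing over the eigenvalues $\lambda$ of $L_E$,
$$\mathrm{KL}\big(\mathcal N(0,L_E^{-2})\,\|\,\mathcal N(0,I)\big)=\tfrac12\sum_\lambda(\lambda^{-2}-1+2\log\lambda)\le C\|L_E-I\|_F^2\le Cm/d^2.$$
So, for uniform $E$, the mutual information between $E$ and the data is $\mathsf I\le Cnm/d^2$.

Let $\widetilde E$ be any estimator with values in the family. By Fano's inequality for approximate recovery [12], it shares at least $m/2$ edges with $E$ with probability at most $(\mathsf I+\log2)/\log(1/\beta)$. This is at most $1/2$ when $n\le c_0d^2\log p$, for a small universal $c_0$. Hence, with probability at least $1/2$,
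$$|E\triangle\widetilde E|\ge\frac{pd}4,\qquad\|L_E-L_{\widetilde E}\|_F^2\ge\frac p{8d},\qquad\sum_i|(L_E-L_{\widetilde E})_i|\ge\frac p{8\sqrt d}.\tag{10}$$
The last bound follows from the second, because each row of $L_E-L_{\widetilde E}$ has norm at most $(2d)^{-1/2}$.

In any metric, rounding an estimate to a nearest member of the family at most doubles its error. This proves (b).

For (a), take $d=\lceil\sqrt{n/(c_0\log p)}\,\rceil$. Then $d\le C\sqrt{n/\log p}$, and $d\le\sqrt p$ for large $p$. The claim for $\ell_{\rm out}$ follows from (10), rounding, and
$$p\,\ell_{\rm out}(K)\ge\tfrac23\sum_i|(K-L_E)_i|.$$

For $\ell_S$, let $(k_a,x_a)$ and $(\lambda_j,y_j)$ be the eigenpairs of $K$ and $L_E$. Let $\overline K$ be $K$ with its eigenvalues capped at $3/2$. The function $k\mapsto(k-\lambda)^2/k$ increases for $k\ge\lambda$, so
$$p\,\ell_S(K)=\sum_{a,j}\frac{(k_a-\lambda_j)^2}{k_a\lambda_j}\langle x_a,y_j\rangle^2\ge\tfrac49\|\overline K-L_E\|_F^2.$$
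Rounding $\overline K$ and applying (10) gives $\ell_S\ge c/d$ with probability at least $1/2$. ∎

### A.6 Proof of Lemma 5

Write $w_{ij}=w_{ij}(L)$. Fix an ordering $\pi$ of the nodes. For $0\le k<J$, let $O_k$ consist of the first $\min(2^k,p)$ nodes, and put
$$G_k=\operatorname{span}\{v_i-v_j:\ i\in O_k,\ j\in\mathcal I,\ w_{ij}>0\}.$$
Set $O_{-1}=\emptyset$ and $G_{-1}=\{0\}$. Then $\dim G_k\le(d+1)2^k$. The space $G_{J-1}$ contains all rows of $LV=\Sigma^{1/2}$, so it is $\mathbb R^p$. Let $P_k$ be the orthogonal projection onto $G_k\cap G_{k-1}^\perp$. Then $\sum_kP_k=I$.

By Lemma 1, choose a $\rho_0$-balanced $\psi^k$ for the points $P_kv_j$, and put $\psi^\pi=\sum_k\psi^k$. The $i$th cell of $\psi^\pi$ contains the intersection of the $i$th cells of the $\psi^k$. Membership of $g$ in the $k$th of these depends only on $P_kg$, so these events are independent. Hence $\psi^\pi$ is $\rho$-balanced.

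Let $c_i^k=\sum_jw_{ij}(\psi_j^k-\psi_i^k)$. If $i\in O_{k-1}$ and $w_{ij}>0$, then $P_kv_i=P_kv_j$. The Lipschitz bound in Lemma 1 therefore gives $c_i^k=0$ for $i\in O_{k-1}$.

By (3) and (4), $\sum_ic_i^k\le0$ and $c_i^k\ge-\rho_0|P_k\Sigma^{1/2}e_i|$. It follows that
$$\sum_i(c_i^k)_+\le\rho_0\sum_i|P_k\Sigma^{1/2}e_i|\le\rho_0\sqrt{p\operatorname{Tr}(P_k\Sigma)}\le\rho_0\sqrt{(d+1)p\,2^k}.$$

Now take $a\in\mathbb R_+^p$ with $|a|\le1$. Let $\pi$ sort its entries as $a_{(1)}\ge a_{(2)}\ge\cdots$, and put $\alpha_k=\max_{i\notin O_{k-1}}a_i$. Then $\alpha_0,\alpha_1\le a_{(1)}$, and for $k\ge2$,
$$2^k\alpha_k^2\le4\sum_{2^{k-2}<l\le2^{k-1}}a_{(l)}^2.$$
So $\sum_k2^k\alpha_k^2\le4$. By Cauchy–Schwarz, the net flows of $\psi^\pi$ satisfy
$$\sum_ia_ic_i(L)\le\rho_0\sqrt{(d+1)p}\,\sum_k2^{k/2}\alpha_k\le2\rho\sqrt{(d+1)p}.$$

The left side is bilinear in $(a,\psi)$. Apply the minimax theorem to the compact convex sets $\{a\ge0:|a|\le1\}$ and $\operatorname{conv}\{\psi^\pi\}_\pi$. It gives a single $\psi$ for which the bound holds for all $a$. This is the first claim, and $\psi$ is $\rho$-balanced by Lemma 1(a).

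For the second claim, diagonal dominance gives, for every $x$,
$$\sum_iw_{i0}|x_i|\le\operatorname{sign}(x)^{\mathsf T}Lx\le\|Lx\|_1.$$
Thus every column of $\operatorname{diag}(w_{i0})L^{-1}$ has $\ell_1$ norm at most one. Since $\Sigma\preceq I$, we get $\sum_iw_{i0}^2|v_i|^2\le p$. At most $b$ of these terms are nonzero, so by (3) and Lemma 1,
$$-\sum_ic_i(L)=\sum_iw_{i0}\psi_i\le\rho\sum_iw_{i0}|v_i|\le\rho\sqrt{bp}.\qquad∎$$

### A.7 Proof of Theorem 3

Run Steps 1 and 2 of Section A.4 with the $\psi$ and $\rho$ of Lemma 5. Now $\epsilon\le C\log p/\sqrt N$, and again $\epsilon\le1/16$. Write
$$\mathcal R=\ell_S(\widehat L)+\ell_{\rm in}(\widehat L),\qquad x_i=(LV)_i,$$
so that $|x_i|\le1$. Let $\theta_i$ be the smallest number in $[0,1]$ such that $w_{ij}(\widehat L)\ge(1-\theta_i)w_{ij}(L)$ for all $j\in\mathcal I$.

**Bounding $\theta$.** Use $T$ and $a_i$ from Section A.3, with $K=\widehat L$. Suppose $i$ is not grounded in $L$. Maximizing over its neighbors $j$,
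$$\theta_i\le\max_j\frac{|\Delta_{ij}|}{|L_{ij}|}\le\frac{a_i}{\kappa}\max_j|T_{ji}|.$$
If $a_i\le2$, this gives $\theta_i^2\le4\kappa^{-2}\sum_{j=1}^pT_{ji}^2$. If $a_i>2$, the same bound holds because $\theta_i\le1<T_{ii}$. Grounded nodes have $\theta_i\le1$. By Lemma 4,
$$|\theta|^2\le b+16p\,\mathcal R/\kappa^2.\tag{11}$$

**Bounding $M$.** The vector
$$u_i+\theta_ix_i=\sum_j\big(w_{ij}(\widehat L)-(1-\theta_i)w_{ij}(L)\big)(v_i-v_j)$$
has nonnegative coefficients. Apply (5) to it and to $\theta_ix_i$. The triangle inequality gives
$$\|u_i\|_B\le2|u_i|+4\theta_i+\frac{c_i(\widehat L)-c_i(L)+2\theta_ic_i(L)}\rho.$$
Sum over $i$, using $\sum_ic_i(\widehat L)\le0$, Lemma 5 and Cauchy–Schwarz:
$$M\le2\sum_i|u_i|+C\sqrt{dp}\,\big(|\theta|+\sqrt b\big).$$
By (7), $2\sum_i|u_i|\le2p\sqrt{\mathcal R}+M/2$. With (11), this yields
$$M\le Cp\sqrt d\,\Big(\frac{\sqrt{\mathcal R}}\kappa+\sqrt{\frac bp}\Big).$$

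Put $\eta=\chi\epsilon\sqrt d/\kappa$. Then (9) becomes $\mathcal R\le C\eta(\sqrt{\mathcal R}+\kappa\sqrt{b/p})$. Hence $\mathcal R\le C(\eta^2+\kappa^2b/p)$. ∎

### A.8 Proof of Theorem 4

Let $U$ be an $r\times r$ matrix with independent entries uniform on $[1,2]$. For $H\in\mathcal H_r$ and $s>0$ take
$$L=\begin{pmatrix}H&-s^2HU\\-s^2U^{\mathsf T}H&s^3I\end{pmatrix}.$$
The entries of $HU$ are nonnegative, by the definition of $\mathcal H_r$. The Schur complement of $H$ is $s^3(I-sU^{\mathsf T}HU)$. So $L\in\mathcal M_p$ for all small $s$, uniformly in $U$.

Split the $p\times n$ matrices of injections and potentials into $r\times n$ blocks $X^{(1)},X^{(2)}$ and $Y^{(1)},Y^{(2)}$. Rescale the data as $\widetilde Y^{(1)}=sY^{(1)}$ and $\widetilde Y^{(2)}=s^3Y^{(2)}$. The balance equation becomes
$$\widetilde Y^{(1)}=U\widetilde Y^{(2)}+sH^{-1}X^{(1)},\qquad(I-sU^{\mathsf T}HU)\widetilde Y^{(2)}=X^{(2)}+s^2U^{\mathsf T}X^{(1)}.$$

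Given $(U,X^{(1)})$, the matrix $\widetilde Y^{(2)}$ is Gaussian. As $s\to0$, its mean tends to zero and its covariance to the identity. So $(U,X^{(1)},\widetilde Y^{(2)})$ converges to $(U,X^{(1)},X^{(2)})$ in total variation. The rescaled data are therefore within $o(1)$, in total variation, of
$$\big(UX^{(2)}+sH^{-1}X^{(1)},\ X^{(2)}\big).$$

Since $n\le r$, the matrix $X^{(2)}$ has rank $n$ almost surely. Hence $UX^{(2)}$ has a density given $(X^{(1)},X^{(2)})$. Translation is continuous in $L^1$, so by dominated convergence the displayed pair converges in total variation to $(UX^{(2)},X^{(2)})$. This limit does not depend on $H$. Using the same small $s$ for $H$ and $H'$ proves the first assertion.

For the second, take $H=I$, $H'=h^2I$ with $h>1$, and $\delta=1/3$. Given an estimate $K$, decide for $H'$ when $K_{11}>h$. Under one of the priors this test errs with probability at least $1/3$. On an error, $K_{11}/L_{11}\notin(1/h,h)$. This ratio lies between the extreme eigenvalues of $KL^{-1}$, so $\ell_S(K)\ge(h-2)/p$. Choose $h>pR+2$. ∎

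Finally, let $D=\operatorname{diag}(I,s^{3/2}I)$. For small $s$, the matrix $D^{-1}LD^{-1}$ belongs to $\mathcal D$. It maps the potentials $DY_t$ to the injections $D^{-1}X_t$, which have $\chi=s^{-3/2}$. The loss $\ell_S$ is invariant under congruence. So Theorem 1 cannot hold with no dependence on $\chi$.

## Appendix B: Concentration results on the sample covariance

We prove Lemma 3 by the standard chaining argument for quadratic processes (see [14, 15]). We use two known results.

*Hanson–Wright inequality* [13]. If a finite vector $\xi$ has independent coordinates as in [A2], then for every matrix $A$ and $s>0$,
$$\mathbb P\Big(|\xi^{\mathsf T}A\xi-\operatorname{Tr}A|>C\sigma^2\big(\|A\|_F\sqrt s+\|A\|_2\,s\big)\Big)\le2e^{-s}.$$

*Majorizing measure theorem* [14]. Every nonempty compact $B\subset\mathbb R^p$ has subsets $\mathcal N_k$, of size at most $2^{2^k}$, such that
$$\sup_{u\in B}\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,\mathcal N_k)\le C\operatorname{gw}(B).$$

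**Proof of Lemma 3.** Fix a unit vector $u$. The covariance matrix of $(\langle u,Z_t\rangle)_{t\le n}$ has trace $n$. By the spectral bound in [A2], its operator norm is at most $\tau$. Its squared Frobenius norm is therefore at most $n\tau$.

Apply Hanson–Wright to the part of this vector that involves finitely many innovations, and pass to the $L^2$ limit. Since $\sigma\ge1$,
$$\mathbb P\Big(|u^{\mathsf T}Wu|>C\big(\sqrt{s/N}+s/N\big)\Big)\le2e^{-s}.\tag{12}$$

Let $k_0\le k_1$ be the least integers with $2^{k_0}\ge\rho^2$ and $2^{k_1}\ge N$. Let $\mathcal U_k$ be the set of sums and differences of two points of $\mathcal N_k\cup\mathcal N_{k-1}\cup\{0\}$. It has at most $e^{C2^k}$ elements.

Use (12) with $s$ a large multiple of $2^k$, together with polarization and a union bound. With probability at least $1-e^{-\rho^2}\ge1-p^{-2}$,
$$|x^{\mathsf T}Wy|\le C|x||y|\big(\sqrt{2^k/N}+2^k/N\big)\qquad\text{for all }k\ge k_0\text{ and }x,y\in\mathcal U_k.\tag{13}$$

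For $u\in B$, let $y_k$ be a nearest point of $\mathcal N_k$ and put $\delta_k=y_k-y_{k-1}$. Then $|y_k|\le1$, $y_k\to u$ and $\sum_{k\ge1}2^{k/2}|\delta_k|\le C\rho$. Since $2^{k_0}\le2\rho^2$ and $2^{k_1}\le2N$, (13) gives
$$|y_{k_1}^{\mathsf T}Wy_{k_1}|\le|y_{k_0}^{\mathsf T}Wy_{k_0}|+\sum_{k_0<k\le k_1}|\delta_k^{\mathsf T}W(y_k+y_{k-1})|\le C\rho/\sqrt N.$$
In particular $|y_{k_1}|_n\le C$, where $|\cdot|_n$ is the seminorm of Section A.4.

For $k>k_1$, (13) gives $|\delta_k|+|\delta_k|_n\le C\sqrt{2^k/N}\,|\delta_k|$. Summing over these $k$,
$$|u-y_{k_1}|+|u-y_{k_1}|_n\le C\rho/\sqrt N.$$
Since $u^{\mathsf T}Wu=|u|_n^2-|u|^2$ and $\rho\le\sqrt N$, the last two displays give $|u^{\mathsf T}Wu|\le C\rho/\sqrt N$ for all $u\in B$.

For $u,u'\in B$, the points $(u\pm u')/2$ lie in $B$. Polarization and homogeneity now give (6). ∎
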